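\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prob}{Question}
\newtheorem{OldTheorem}{Theorem}
\renewcommand{\theOldTheorem}{\Alph{OldTheorem}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf E}
\newcommand{\ZC}{\mathbb C}
\newcommand{\ZT}{\mathbb T}
\newcommand{\re}{\operatorname{Re}}

\title[Complex multiplicative systems]{Complex multiplicative systems and divergence of their product series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The products of a real multiplicative system bounded by $1$, taken in the Paley order, form a convergence system. A complex version of this fact would contain Carleson's theorem. We show that it fails as badly as it can: there is a multiplicative system with values $\pm1,\pm i$ whose products form a complete orthonormal system with the exact Weyl multiplier $\log^2n$. For products of at most $d$ factors, the best constant in the $L^2$ maximal inequality, over all complex multiplicative systems bounded by $1$, is of order $d$. We also prove that Carleson's theorem becomes false after a suitable permutation of the binary digits of the frequencies.
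\end{abstract}

\maketitle

\section{Introduction}

We call bounded complex random variables $\phi_k$, $k=1,2,\ldots$, \emph{multiplicative} if
\begin{equation}\label{mult}
\E\Big[\prod_{k\in A}\phi_k\prod_{k\in B}\overline{\phi_k}\Big]=0
\end{equation}
whenever $A$ and $B$ are disjoint finite sets, not both empty. For real variables this is the definition of Alexits \cite{Alex}. In general it means that keeping either the real or the imaginary part of each $\phi_k$ always gives a real multiplicative system. The \emph{product system} of $\{\phi_k\}$ is
\[
\psi_n=\prod_k\phi_k^{n_k},\qquad n=\sum_{k\ge1}n_k2^{k-1},\quad n_k\in\{0,1\}.
\]
The number of factors is $\rho(n)=\sum_kn_k$. If $|\phi_k|=1$, then \eqref{mult} says exactly that $\{\psi_n\}$ is orthonormal. Put $e(x)=e^{2\pi ix}$. The Rademacher functions $r_k$ generate the Walsh--Paley system $w_n$, and the functions $e(2^{k-1}x)$ generate the exponentials $e(nx)$, $n\ge0$, in their natural order.

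For complex coefficients $b=(b_n)$ we write
\[
S^*b=\sup_m\Big|\sum_{n<m}b_n\psi_n\Big|,\qquad \|b\|=\Big(\sum_n|b_n|^2\Big)^{1/2}.
\]
A positive nondecreasing sequence $\lambda(n)$ is a \emph{Weyl multiplier} for $\{\psi_n\}$ if $\sum b_n\psi_n$ converges a.e.\ whenever $\sum|b_n|^2\lambda(n)<\infty$. It is \emph{exact} if no sequence $o(\lambda(n))$ is a Weyl multiplier. A \emph{convergence system} is one with the Weyl multiplier $1$. By the Menshov--Rademacher theorem, $\log^2(n+2)$ is a Weyl multiplier for every orthonormal system (see \cite{KaSa}). Real product systems do much better. Below, $c$ and $C$ denote positive absolute constants.

\begin{OldTheorem}\label{TA}
If $\{\phi_k\}$ is a real multiplicative system with $|\phi_k|\le1$, then $\|S^*b\|_2\le C\|b\|$. In particular $\{\psi_n\}$ is a convergence system.
\end{OldTheorem}

The Walsh case is due to Billard \cite{Bil} and Sj\"olin \cite{Sjo}, and the passage to multiplicative systems goes back to Schipp \cite{Sch1}. Karagulyan \cite{Kar1,Kar2} proved that the Rademacher system is extremal among real multiplicative systems bounded by $1$, for every separately convex functional. This gives Theorem \ref{TA} with the Walsh constant.

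In Section 3 of \cite{Kar2} this principle is applied to trigonometric sums over $\rho(n)\le d$. Each factor is split into its real and imaginary parts, which costs a constant exponential in $d$. Questions 1 and 2 of that paper ask for a comparison of trigonometric with Walsh sums, and of their maximal functions, with a constant independent of $d$. In $L^p$, $1<p<\infty$, $p\ne2$, there is no such comparison, for a simple reason (Remark \ref{R3}). The deep case is the maximal inequality in $L^2$, where the comparison is equivalent to the Carleson--Hunt inequality \cite{Car,Hunt}. So the real issue is whether multiplicativity can account for that inequality. If Theorem \ref{TA} held for complex systems, the theorems of Billard and Carleson would be two cases of one statement.

Our main result shows that it does not hold, even for systems that are uniformly close to the Rademacher system.

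\begin{theorem}\label{T1}
Let $0\le\varepsilon_k\le\pi/2$ and suppose that $\sigma_N=\varepsilon_1+\dots+\varepsilon_N\to\infty$. There is a multiplicative system on $[0,1)$ with
\[
|\phi_k|=1,\qquad \|\phi_k-r_k\|_\infty\le\varepsilon_k,
\]
whose product system is a complete orthonormal system with the following property. For every positive nondecreasing $\lambda$ with $\lambda(2^N)=o(\sigma_N^2)$, some series $\sum b_n\psi_n$ with $\sum|b_n|^2\lambda(n)<\infty$ diverges a.e. If all $\varepsilon_k$ equal $\pi/2$, the functions $\phi_k$ take only the values $\pm1,\pm i$.
\end{theorem}

Taking $\varepsilon_k$ constant, we reach the Menshov--Rademacher bound.

\begin{corollary}\label{C1}
There is a multiplicative system with values $\pm1,\pm i$ whose product system is a complete orthonormal system with the exact Weyl multiplier $\log^2(n+2)$. For every $\varepsilon>0$ the same is true of some unimodular multiplicative system with $\sup_k\|\phi_k-r_k\|_\infty\le\varepsilon$.
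\end{corollary}

Theorem \ref{T1} also determines how far Billard's theorem is stable.

\begin{corollary}\label{C2}
Let $0\le\varepsilon_k\le\pi/2$. Every multiplicative system with $\|\phi_k-r_k\|_\infty\le\varepsilon_k$ generates a convergence system $\{\psi_n\}$ if and only if $\sum_k\varepsilon_k<\infty$.
\end{corollary}

The next theorem gives the true dependence on $d$ in the $L^2$ maximal inequality. It is neither exponential nor bounded.

\begin{theorem}\label{T2}
For $d\ge1$ let $M_d$ be the least constant such that $\|S^*b\|_2\le M_d\|b\|$ for all complex multiplicative systems with $|\phi_k|\le1$ and all $b$ supported on $\{n:\rho(n)\le d\}$. Then
\[
cd\le M_d\le Cd.
\]
The upper bound remains valid for every ordering of the terms.
\end{theorem}

Finally, divergence can be produced with the functions $e(2^{k-1}x)$ themselves, just by renumbering them. The product system is then the rearrangement of $\{e(nx):n\ge0\}$ that permutes the binary digits of $n$. For the Walsh system this operation is harmless, since it does not change the joint distribution of the $r_k$.

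\begin{theorem}\label{T3}
There is a permutation $\gamma$ of the positive integers such that the product system of $\phi_k(x)=e(2^{\gamma(k)-1}x)$ is not a convergence system. Moreover, for every positive nondecreasing
\[
\lambda(n)=o\Big(\sqrt{\log n/\log\log n}\Big),
\]
some series $\sum b_n\psi_n$ with $\sum|b_n|^2\lambda(n)<\infty$ diverges a.e.
\end{theorem}

The permutation is explicit. The digits are divided into blocks, and each block is written into a rectangular array by rows and read by columns. We do not know whether the rate in Theorem \ref{T3} is sharp.

\begin{remark}
The systems in Theorem \ref{T1} have the form
\begin{equation}\label{twist}
\phi_k=r_k\theta_k,\qquad|\theta_k|=1,
\end{equation}
where $\theta_k$ is a function of finitely many $r_j$ with $j>k$. Such a system is multiplicative, because changing the sign of $r_k$, $k=\min(A\cup B)$, changes the sign of the product in \eqref{mult}. Like $e(2^{k-1}x)$, it is a sequence of reversed martingale differences. The direction matters: if $\theta_k$ depends instead on $r_1,\ldots,r_{k-1}$, the product system is a convergence system by a theorem of Schipp \cite{Sch2}.
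\end{remark}

\begin{remark}
Bounded orthonormal systems with the exact multiplier $\log^2n$ were constructed by Menshov, and unimodular ones by Kashin \cite{Kas}. Those constructions do not impose a product structure. To obtain it we borrow the idea of measurement-based quantum computation, due to Gottesman--Chuang \cite{GoCh} and Raussendorf--Briegel \cite{RaBr}: a unitary matrix is simulated by steps with random signs, and later steps are adjusted to the signs that have already occurred. We apply this to a version of Menshov's matrix of order $2^m$ that factors into $O(m)$ elementary matrices. No knowledge of quantum computation is assumed.
\end{remark}

\begin{remark}
Divergence of Fourier series under unrestricted rearrangements goes back to Kolmogorov, Zahorski, Ul'yanov and Olevskii; see \cite{Kar4,Lew} for the history and for quantitative results. The proof of Theorem \ref{T3} uses a tree of polynomials of the kind employed by Karagulyan \cite{Kar3} for directional Hilbert transforms. The new point is that the order needed for this tree can be read from a fixed set of binary digits.
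\end{remark}

\section{Proof of Theorem \ref{T1}}\label{S2}

We identify $\ZC^{2^m}$ with $(\ZC^2)^{\otimes m}$. The basis vectors are $\mathbf e_t$, $0\le t<2^m$, and the $k$th tensor factor carries the $k$th binary digit $t_k$ of $t$. Let
\[
X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
H=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\quad
\omega=e^{i\pi/4}.
\]
A \emph{Pauli matrix} is a tensor product of $m$ matrices from the list $I,X,Z,iXZ$. Pauli matrices are Hermitian and unitary. Any two of them commute or anticommute, and their product is a unimodular multiple of a Pauli matrix. For a Pauli matrix $P$ and $z\in\ZC$ set
\[
P[z]=\frac{I+P}2+z\,\frac{I-P}2 .
\]
Then $P[z]P[z']=P[zz']$. For $|z|=1$ the matrix $P[z]$ is unitary, and
\begin{equation}\label{rules}
P[-z]=P\cdot P[z],\qquad
P[z]\,Q=\begin{cases}Q\,P[z]&\text{if }PQ=QP,\\ z\,Q\,P[\bar z]&\text{if }PQ=-QP.\end{cases}
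\end{equation}
We say that a matrix has \emph{length} $s$ if it is a unimodular multiple of a product $P_s[\omega]\cdots P_1[\omega]$ with Pauli matrices $P_j$. A \emph{flip with $q$ controls} is a permutation of the basis that adds to one binary digit, modulo $2$, the product of $q$ other digits. The first lemma is standard (cf.\ \cite{Bar}).

\begin{lemma}\label{L1}
Let $m\ge5$. The matrix $H$ acting on one factor, and every flip with at most three controls, has length at most $C$.
\end{lemma}

\begin{proof}
The first claim follows from $Z[i]X[i]Z[i]=\omega H$. If $P$ consists of the matrices $Z$ on some set of digits, then $P[\omega]$ multiplies $\mathbf e_t$ by $\omega^v$, where $v\in\{0,1\}$ is the sum of these digits modulo $2$. Denote addition modulo $2$ by $\oplus$. For digits $a,b,c$ we have
\begin{align*}
4ab&=2a+2b-2(a\oplus b),\\
4abc&=a+b+c-(a\oplus b)-(a\oplus c)-(b\oplus c)+(a\oplus b\oplus c).
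\end{align*}
Since $\omega^4=-1$ and $\omega^{-1}=\omega^7$, the diagonal matrices $(-1)^a$, $(-1)^{ab}$ and $(-1)^{abc}$ have bounded length. Conjugation by $H$ in the digit $a$ turns them into the flips of $a$ with $0$, $1$ and $2$ controls. To add $bcd$ to $a$, take a fifth digit $v$, add $bc$ to $v$, add $dv$ to $a$, and repeat these two steps.
\end{proof}

Menshov's example rests on the Hilbert matrix. We use a martingale model of it, similar to the dyadic shift of \cite{Pet}, because this model has linear length. Auxiliary digits are computed and then erased, as in \cite{Ben}.

\begin{lemma}\label{L2}
Let $D\ge2$ and $m=3D$. There are a unitary matrix $W=(W(x,t))$ of order $2^m$ and length at most $CD$, and a unit vector $(a_t)$ with $a_0=0$, such that
\begin{equation}\label{big}
\max_\tau\Big|2^{m/2}\sum_{t<\tau}a_tW(x,t)\Big|\ge\frac D8
\end{equation}
for all but a proportion $5/D$ of the rows $x$.
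\end{lemma}

\begin{proof}
Write $\ZC^{2^m}=(\ZC^4)^{\otimes D}\otimes(\ZC^2)^{\otimes D}$. The first part carries the $2D$ leading binary digits, grouped into digits $u_1,\ldots,u_D\in\{0,1,2,3\}$, with $u_1$ the most significant. The second part carries auxiliary digits $v_1,\ldots,v_D\in\{0,1\}$.

On $\ZC^4$ let $E$ be the orthogonal projection onto the constants, and let $\Pi$ be the cyclic shift, $(\Pi f)(u)=f(u-1\bmod4)$. Then $\Pi E=E\Pi=E$. Denote by $E_s$ and $\Pi_s$ these operators in the variable $u_s$, and put
\[
U=I+\sum_{s=1}^D(\Pi_s-I)E_{s+1}\cdots E_D .
\]
Let $X_s$ flip $v_s$, and let $R_s$ be multiplication by $v_s$. Define
\begin{align*}
T_s&=I+(X_s-I)R_{s+1}E_{s+1},&&1\le s<D,\\
K_s&=I+(\Pi_s-I)R_s,&&1\le s\le D.
\end{align*}
The operator $K_s$ adds $v_s$ to $u_s$ modulo $4$, so it is a product of two flips, with two controls and one control. The operator $T_s$ is a flip with three controls, conjugated by $HX$ in the two binary digits of $u_{s+1}$. Put $T=T_1\cdots T_{D-1}$. By Lemma \ref{L1} the unitary matrix
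\[
W=(I\otimes H^{\otimes D})\,T^{-1}K_1\cdots K_D\,T
\]
has length at most $CD$.

Let $\mathbf v$ be the basis vector with $(v_1,\ldots,v_D)=(0,\ldots,0,1)$. We claim that
\begin{equation}\label{WU}
W(f\otimes\mathbf v)=Uf\otimes H^{\otimes D}\mathbf v .
\end{equation}
We may assume that $E_sf=\kappa_sf$ with $\kappa_s\in\{0,1\}$ for every $s$. Then $T$ leaves $f$ unchanged and sets $v_s$ equal to $\mu_s=\kappa_{s+1}\cdots\kappa_D$. The operators $K_s$ replace $f$ by $\prod_s\Pi_s^{\mu_s}f$. This vector lies in the same joint eigenspace of the $E_s$, so $T^{-1}$ restores $\mathbf v$. Both $\prod_s\Pi_s^{\mu_s}f$ and $Uf$ equal $\Pi_{s_0}f$, where $s_0$ is the last index with $\kappa_{s_0}=0$, and both equal $f$ if there is no such index. This proves \eqref{WU}.

Take $a=2^{-D}\mathbf 1\otimes\mathbf v$, a unit vector with $a_0=0$. Fix a row $x=(u,v)$, and let $\chi$ be the indicator of the words that precede $u$ in the lexicographic order. Then $2^{-D}\chi\otimes\mathbf v$ is an initial segment of $a$. The entries of $H^{\otimes D}\mathbf v$ are $\pm2^{-D/2}$, so by \eqref{WU} the left side of \eqref{big} is at least $|(U\chi)(u)|$. We have $\chi(u)=0$ and
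\[
(\Pi_sE_{s+1}\cdots E_D\chi)(u)=\mathbf 1_{\{u_s\ne0\}},\qquad
(E_{s+1}\cdots E_D\chi)(u)=\sum_{l>s}u_l4^{s-l}.
\]
Summing over $s$ we obtain
\[
(U\chi)(u)\ge\sum_{s=1}^D\Big(\mathbf 1_{\{u_s\ne0\}}-\frac{u_s}3\Big).
\]
For a uniformly chosen row the terms are independent, with equally likely values $0,\frac23,\frac13,0$. Their mean is $1/4$ and their variance is $11/144$. Chebyshev's inequality finishes the proof.
\end{proof}

The next lemma is the main step. It realizes the columns of $W$ as consecutive blocks of a product system, up to a unimodular factor common to all of them.

\begin{lemma}\label{L3}
Let $W$ be a unitary matrix of order $2^m$ such that $H^{\otimes m}W$ has length $s$. Suppose that $\{1,\ldots,N\}$ is divided, from left to right, into nonempty intervals
\[
\{1,\ldots,m\},\quad J_s,\ J_{s-1},\ \ldots,\ J_1,\quad\{N-m+1,\ldots,N\},
\]
and that real numbers $\beta_k$ satisfy $\sum_{k\in J_j}\beta_k=\pi/2$ for each $j$. Put $\beta_k=0$ for the remaining $k$. Then there are functions $\phi_k=r_k\theta_k$, $1\le k\le N$, where $\theta_k\in\{1,e^{-i\beta_k}\}$ depends only on $r_{k+1},\ldots,r_N$, and polynomials
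\begin{equation}\label{blocks}
F_t=\sum_{t2^{N-m}\le n<(t+1)2^{N-m}}c_n\psi_n,\qquad 0\le t<2^m,
\end{equation}
each with coefficient norm $1$, such that
\begin{equation}\label{sim}
F_t=\eta\,2^{m/2}\,W(\xi,t).
\end{equation}
Here $\eta$ and $\xi$ are random variables that do not depend on $t$, $|\eta|=1$, and $\xi$ is uniformly distributed on $\{0,\ldots,2^m-1\}$.
\end{lemma}

\begin{proof}
Let $H^{\otimes m}W$ be a unimodular multiple of $P_s[\omega]\cdots P_1[\omega]$. Write $z_J=\prod_{k\in J}z_k$, and let $\ell(z_1,\ldots,z_m)$ be the tensor product of the row vectors $(1,z_k)$. The polynomial
\[
G_t(z_1,\ldots,z_{N-m})=\ell(z_1,\ldots,z_m)\,P_s[\omega z_{J_s}]\cdots P_1[\omega z_{J_1}]\,\mathbf e_t
\]
has degree at most one in each variable. Integrate $|G_t|^2$ over the torus, first in $z_1,\ldots,z_m$. Since the matrices are unitary there, we find that the coefficients of $G_t$ have norm $1$. We take $\phi_k=r_k$ outside the intervals $J_j$. However the other $\phi_k$ are chosen, the functions
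\[
F_t=G_t(\phi_1,\ldots,\phi_{N-m})\prod_{k=1}^mr_{N-m+k}^{t_k}
\]
have the form \eqref{blocks}. Let $Q_0$ be the random Pauli matrix whose $k$th factor is $I$ if $r_{N-m+k}=1$ and $Z$ otherwise. The last product is the eigenvalue of $Q_0$ on $\mathbf e_t$, and hence
\begin{equation}\label{F}
F_t=\ell(r_1,\ldots,r_m)\,P_s[\omega\phi_{J_s}]\cdots P_1[\omega\phi_{J_1}]\,Q_0\,\mathbf e_t .
\end{equation}

We now choose the $\theta_k$ so that $Q_0$ can be moved to the left. Suppose that $Q_{j-1}$ is a unimodular multiple of a Pauli matrix and depends only on the $r_k$ with $k>\max J_j$. For $k\in J_j$ put
\[
\theta_k=\begin{cases}1&\text{if }P_jQ_{j-1}=Q_{j-1}P_j,\\ e^{-i\beta_k}&\text{if }P_jQ_{j-1}=-Q_{j-1}P_j.\end{cases}
\]
Then $\omega\phi_{J_j}$ equals $r_{J_j}\omega$ in the first case and $r_{J_j}\bar\omega$ in the second. Put $Q_j=Q_{j-1}$ if $r_{J_j}=1$, and $Q_j=P_jQ_{j-1}$ if $r_{J_j}=-1$. This matrix depends only on the $r_k$ with $k\ge\min J_j$, so the induction continues. By \eqref{rules}, in both cases
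\[
P_j[\omega\phi_{J_j}]\,Q_{j-1}=\eta_j\,Q_j\,P_j[\omega],\qquad\eta_j\in\{1,\bar\omega\}.
\]
Using this in \eqref{F} for $j=1,\ldots,s$, we get
\[
F_t=\eta'\,\ell(r_1,\ldots,r_m)\,Q_s\,H^{\otimes m}W\,\mathbf e_t,\qquad|\eta'|=1 .
\]
For $r=\pm1$ we have $(1,r)X=r(1,r)$ and $(1,r)Z=(1,-r)$. Therefore
\[
\ell(r_1,\ldots,r_m)\,Q_s=\eta''\,\ell(\delta_1r_1,\ldots,\delta_mr_m),\qquad|\eta''|=1,
\]
where the signs $\delta_k$ are determined by $Q_s$ and so are independent of $r_1,\ldots,r_m$. Define the digits of $\xi$ by $(-1)^{\xi_k}=\delta_kr_k$. Then $\xi$ is uniformly distributed, and $\ell(\delta_1r_1,\ldots,\delta_mr_m)$ is the row $\xi$ of $2^{m/2}H^{\otimes m}$. Since $H^2=I$, this gives \eqref{sim} with $\eta=\eta'\eta''$.
\end{proof}

The finite examples are assembled in the usual way.

\begin{lemma}\label{L4}
Let $0=N_0<N_1<\cdots$ and $h_j>0$. Suppose that for every $j$ there is a polynomial $f_j$ in the functions $\psi_n$, $2^{N_{j-1}}\le n<2^{N_j}$, with coefficient norm at most $1$, whose maximal partial sum is at least $h_j$ outside a set of measure $C2^{-j}$. If $\lambda$ is positive and nondecreasing and $\lambda(2^{N_j})=o(h_j^2)$, then some series $\sum b_n\psi_n$ with $\sum|b_n|^2\lambda(n)<\infty$ diverges a.e.
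\end{lemma}

\begin{proof}
Choose an infinite set $\mathcal J$ with $\sum_{j\in\mathcal J}\lambda(2^{N_j})h_j^{-2}<\infty$, and expand $\sum_{j\in\mathcal J}f_j/h_j$. Almost every point lies in only finitely many exceptional sets. At such a point the series has arbitrarily remote segments of modulus at least $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Suppose that $\phi_k$ has been defined for $k\le N_{j-1}$. Take $W$ and $a$ from Lemma \ref{L2} with $D=2^j$ and $m=3D$. By Lemma \ref{L1}, $H^{\otimes m}W$ has length $s\le CD$. Starting from $N_{j-1}+1$, mark off $m$ indices, then $s$ consecutive intervals, each the shortest one on which $\sum\varepsilon_k\ge\pi/2$, and then $m$ more indices. Let $N_j$ be the last index used. On each of the $s$ intervals choose $0\le\beta_k\le\varepsilon_k$ with sum $\pi/2$. Apply Lemma \ref{L3} with all indices shifted by $N_{j-1}$.

The resulting infinite system has the form \eqref{twist}, so it is multiplicative and $\{\psi_n\}$ is orthonormal. The functions $\psi_n$, $n<2^{N_j}$, depend only on $r_1,\ldots,r_{N_j}$. By counting dimensions they span all such functions, so $\{\psi_n\}$ is complete. We have $|\phi_k-r_k|\le\beta_k\le\varepsilon_k$. If all $\varepsilon_k$ equal $\pi/2$, each of the $s$ intervals is a single point and $\theta_k\in\{1,-i\}$.

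Let $f_j=\sum_ta_tF_t$ be formed from the $j$th block. Its coefficient norm is $1$, and since $a_0=0$ it involves only indices $2^{N_{j-1}}\le n<2^{N_j}$. By \eqref{blocks} each $\sum_{t<\tau}a_tF_t$ is a partial sum of $f_j$. By \eqref{sim} and \eqref{big} the maximal partial sum of $f_j$ is therefore at least $h_j=2^j/8$ outside a set of measure $5\cdot2^{-j}$. Finally,
\[
\sigma_{N_j}-\sigma_{N_{j-1}}\le\pi(m+s)\le C2^j .
\]
Hence $\sigma_{N_j}\le C2^j$ and $\lambda(2^{N_j})=o(h_j^2)$. It remains to apply Lemma \ref{L4}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
If $\sum\varepsilon_k=\infty$, use Theorem \ref{T1} with $\lambda\equiv1$. Otherwise write $\phi_k=r_k(1+g_k)$, where $|g_k|\le\varepsilon_k$. Expanding the products, for finitely supported $b$ we get
\[
S^*b\le\sum_B\Big(\prod_{k\in B}\varepsilon_k\Big)\sup_m\Big|\sum_{\substack{n<m\\ n_k=1\text{ for }k\in B}}b_nw_n\Big|,
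\]
where $B$ runs over all finite sets. The Walsh case of Theorem \ref{TA} gives $\|S^*b\|_2\le C\prod_k(1+\varepsilon_k)\|b\|$, which implies a.e.\ convergence for all $b\in\ell^2$.
\end{proof}

\section{Proof of Theorem \ref{T2}}

For the lower bound apply Lemma \ref{L3}, with one-point intervals $J_j$, to the matrix of Lemma \ref{L2}. We obtain a multiplicative system of $N\le CD$ functions and a unit vector $b$ with $\|S^*b\|_2\ge D/16$, provided that $D\ge10$. All the products have at most $N$ factors. So $M_d\ge cd$ for large $d$, and for the remaining $d$ it is enough that $M_d\ge1$.

For the upper bound we use the following result.

\begin{OldTheorem}[Christ--Kiselev \cite{ChKi}]\label{TB}
Let $q>2$ and let $\mathcal T:\ell^2\to L^q$ be a bounded linear operator. For every increasing sequence of index sets $Y_m$,
\[
\big\|\sup_m|\mathcal T(b\mathbf 1_{Y_m})|\big\|_q\le\big(1-2^{-(1/2-1/q)}\big)^{-1}\|\mathcal T\|\,\|b\| .
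\]
\end{OldTheorem}

Let $f(z)=\sum_{\#A\le d}b_Az_A$ be a polynomial in $z_1,\ldots,z_N$, and fix $z$ with $|z_k|\le1$. If $\zeta_k$ are independent random variables with means $z_k$, then $f(z)=\E[f(\zeta)]$. Choosing $\zeta_k$ unimodular, we get
\[
|f(z)|^2\le\E\big[|f(\zeta)|^2\big]=\sum_{A,B}b_A\overline{b_B}\,z_{A\setminus B}\,\overline{z_{B\setminus A}} .
\]
Substitute $z=\phi$ and integrate. By \eqref{mult} this gives $\|f(\phi)\|_2\le\|b\|$.

Next let $\zeta_k$ take the value $2u$ with probability $\frac14(1+\re(\bar uz_k))$, for $u\in\{\pm1,\pm i\}$. Its mean is again $z_k$, so
\[
|f(z)|^4\le4^{-N}\sum_{u\in\{\pm1,\pm i\}^N}|f(2u)|^4\prod_{k=1}^N\big(1+\re(\bar u_kz_k)\big).
\]
For $z=\phi$ the last product has expectation $1$. Hence $\|f(\phi)\|_4\le\|f(2u)\|_4$, where the $u_k$ are now independent and uniform on $\{\pm1,\pm i\}$. They may be multiplied by independent Rademacher signs. Bonami's inequality \cite{Bon}, applied in these signs, yields
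\[
\|f(\phi)\|_4\le(2\sqrt3)^d\,\|b\|.
\]

Define $q$ by $1/q=1/2-1/(4d)$. The Riesz--Thorin theorem with parameter $1/d$ gives $\|f(\phi)\|_q\le2\sqrt3\,\|b\|$. By Theorem \ref{TB}, for every ordering of the terms the maximal partial sum has $L^q$ norm at most
\[
2\sqrt3\,\big(1-2^{-1/(4d)}\big)^{-1}\|b\|\le Cd\,\|b\| .
\]
Since $q>2$, the proof is complete.\qed

\section{Trigonometric product systems}

\begin{lemma}\label{L5}
For every $D\ge2$ there are $N\le CD^2\log D$ and a permutation $\gamma$ of $\{1,\ldots,N\}$ with the following property. In the product system of $e(2^{\gamma(k)-1}x)$, $1\le k\le N$, some polynomial with no constant term and with coefficient norm at most $1$ has maximal partial sum at least $\sqrt D/8$ outside a set of measure $C/D$.
\end{lemma}

\begin{proof}
We first work on $\ZT^{D+1}$, where $\ZT=\mathbb R/\mathbb Z$. Put $K=D^3$. Let $\chi$ be the indicator of $\{u\in\ZT:\cos2\pi u>0\}$, let $p_1$ be its Fej\'er mean of degree $K-1$, and let $p_0=1-p_1$. Then $0\le p_0,p_1\le1$ and
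\begin{equation}\label{fejer}
\|p_1-\chi\|_1\le C\frac{\log K}K\le\frac C{D^2}.
\end{equation}
For a binary word $t$ of length $s$, $0\le s<D$, denote by $t|l$ its first $l$ letters, and put
\[
\bar t=(t,1,0,\ldots,0)\in\{0,1\}^{D+1},\qquad\xi_t=K^s(2\bar t-\mathbf 1)\in\mathbb Z^{D+1},
\]
\[
F_t(y)=e(\xi_t\cdot y)\prod_{l=0}^{s-1}p_{t_{l+1}}(\xi_{t|l}\cdot y).
\]
Every frequency $\nu$ of $F_t$ differs from $\xi_t$ in each coordinate by at most $(K-1)\sum_{l<s}K^l<K^s$. Consequently
\begin{equation}\label{signs}
0<|\nu_j|<K^D,\qquad\nu_j>0\iff\bar t_j=1\qquad(1\le j\le D+1).
\end{equation}
In particular different $F_t$ have disjoint spectra. For each $s$ we have $\sum_{|t|=s}|F_t|=1$. Hence $\sum_tF_t$ has coefficient norm at most $\sqrt D$.

Given $y$, define a word $\tau=\tau(y)$ of length $D$ recursively by
\[
u_s=\xi_{\tau|s}\cdot y,\qquad\tau_{s+1}=\chi(u_s),\qquad0\le s<D.
\]
We claim that $u_0,\ldots,u_{D-1}$ are independent and uniform on $\ZT$. Fix a word $t$ of length $D$. The vectors $\overline{t|s}$, $s<D$, form a triangular family, and all have last coordinate $0$. It follows that the vectors $\xi_{t|s}$ are linearly independent, so $(\xi_{t|s}\cdot y)_{s<D}$ is uniform on $\ZT^D$. The event $\tau=t$ says that this point lies in the box $\{u:\chi(u_s)=t_{s+1}\text{ for all }s\}$. These boxes partition $\ZT^D$, which proves the claim.

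Put $\Delta=\sum_s|p_1(u_s)-\chi(u_s)|$. Then $|F_{\tau|s}(y)|\ge1-\Delta$, and therefore
\[
|F_{\tau|s}(y)-e(u_s)|\le\Delta,\qquad\sum_{|t|=s,\ t\ne\tau|s}|F_t(y)|\le\Delta .
\]
In the lexicographic order, $\overline{\tau|s}$ precedes $(\tau,1)$ if and only if $\tau_{s+1}=1$. Hence
\begin{equation}\label{tree}
\re\sum_{\bar t<(\tau,1)}F_t(y)\ge\sum_{s<D}(\cos2\pi u_s)_+-2D\Delta .
\end{equation}
The terms $(\cos2\pi u_s)_+$ are independent with mean $1/\pi$, and $\E[\Delta]\le C/D$ by \eqref{fejer}. Outside a set of measure $C/D$ the sum on the right is at least $D/4$ and $\Delta\le1/16$. There the left side of \eqref{tree} is at least $D/8$.

We pass to one variable. Let $L$ be the least integer with $2^{L-1}\ge K^D$, and let $N=(D+1)L\le CD^2\log D$. To a frequency $\nu$ of $F_t$ assign the integer
\[
\tilde\nu=\sum_{j=1}^{D+1}(\nu_j+2^{L-1})\,2^{(D+1-j)L}.
\]
By \eqref{signs} this map is injective and $0<\tilde\nu<2^N$. Moreover, the binary digits of $\tilde\nu$ in the positions $(D+1)L,DL,\ldots,L$ spell the word $\bar t$. Define
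\[
\gamma\big((l-1)(D+1)+j\big)=(j-1)L+l,\qquad1\le j\le D+1,\quad1\le l\le L .
\]
If $\psi_n(x)=e(\tilde\nu x)$, then the leading $D+1$ of the $N$ digits of $n$ spell $\bar t$. Thus the product system lists the spectra of the $F_t$ one after another, in the lexicographic order of the words $\bar t$.

Substitute $y_j=\alpha_j+2^{(D+1-j)L}x$. Up to one unimodular factor common to all $\nu$, the character $e(\nu\cdot y)$ becomes $e(\nu\cdot\alpha)e(\tilde\nu x)$. So $D^{-1/2}\sum_tF_t$ becomes a polynomial in $\{\psi_n\}$ with coefficient norm at most $1$, and the sums in \eqref{tree}, divided by $\sqrt D$, become partial sums of it. By Fubini's theorem we can choose $\alpha\in\ZT^{D+1}$ for which the exceptional set of points $x$ has measure at most $C/D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Apply Lemma \ref{L5} with $D=2^j$ to consecutive blocks of digits $N_{j-1}<k\le N_j$, replacing $x$ by $2^{N_{j-1}}x$ in the $j$th block. This defines $\gamma$, and $N_j\le Cj4^j$. Hence $\lambda(2^{N_j})=o(2^j)$, and Lemma \ref{L4} applies with $h_j=2^{j/2}/8$.
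\end{proof}

We add two elementary observations on the remaining cases of the questions in \cite{Kar2}.

\begin{remark}\label{R3}
Let $1<p<\infty$, $p\ne2$. The Walsh and trigonometric systems are not equivalent in $L^p$ (Young \cite{You}, Wojtaszczyk \cite{Woj}). In the same spirit, any constant $A_d$ for which
\begin{equation}\label{comp}
\Big\|\sum_{1\le\rho(n)\le d}b_n\cos2\pi n(x+x_n)\Big\|_p\le A_d\Big\|\sum_{1\le\rho(n)\le d}b_nw_n\Big\|_p
\end{equation}
holds for all real $b_n$ and $x_n$ must grow exponentially. Indeed, \eqref{comp} implies the same inequality for $e(nx)$ and complex $b_n$, with the constant $4A_d$. Apply it to $r_1\prod_{j<d}(1+zr_{k_j})$, where $|z|=1$, and let the gaps between the $k_j$ tend to infinity. We get
\[
4A_d\ge\big(\|1+e(x)\|_p\big/\|1+zr_1\|_p\big)^{d-1}.
\]
The ratio exceeds $1$ for $z=i$ when $p>2$, and for $z=1$ when $p<2$. Since the Walsh maximal operator is bounded on $L^p$ \cite{Sjo}, the constant in the comparison of maximal functions grows exponentially as well.
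\end{remark}

\begin{remark}
In the Khintchine type inequality of \cite[Section 3]{Kar2}, on the other hand, the factor $2^{d-1}$ can be replaced by $\sqrt2$, because Bonami's induction \cite{Bon} works on the circle. Write an analytic polynomial as $f(x)=g(2x)+e(x)h(2x)$. The shift by $1/2$ changes the sign of the second term only. For $p\ge2$ the two-point inequality
\[
\tfrac12\big(|a+b|^p+|a-b|^p\big)\le\big(|a|^2+(p-1)|b|^2\big)^{p/2},\qquad a,b\in\ZC,
\]
and Minkowski's inequality give $\|f\|_p^2\le\|g\|_p^2+(p-1)\|h\|_p^2$. By induction,
\[
\Big\|\sum_{n\ge0}b_ne(nx)\Big\|_p^2\le\sum_{n\ge0}(p-1)^{\rho(n)}|b_n|^2 .
\]
The same argument applies to the systems \eqref{twist}. So the systems of Corollary \ref{C1} satisfy Bonami's inequality with the Walsh constants, although their Weyl multiplier is the largest possible.
\end{remark}

Theorem \ref{T3} and the Menshov--Rademacher theorem place the answer to the following question between $1/2$ and $2$.

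\begin{prob}
What is the infimum of the exponents $\alpha$ such that $\log^\alpha(n+2)$ is a Weyl multiplier for $\{e(nx):n\ge0\}$ after every permutation of the binary digits of $n$?
\end{prob}

\end{document}
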